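# Sequential Source Coding for Parallel Sources Subject to a Small Excess Mean-Squared Error: A Log-Squared Law for the Cost of Zero Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many times more rate zero-delay coding can require than coding with unlimited delay, when the zero-delay code may exceed the mean-squared error targets by a factor $1+\varepsilon$. For every source with finite second moments, the nonanticipative rate distortion function at distortion $(1+\varepsilon)D$ is at most $(2+\log_2(1+1/\varepsilon))^2$ times Shannon's rate distortion function at distortion $D$. The bound does not depend on the dimension or the horizon, and the source need not be Gaussian, Markov or stationary. It is met by a test channel that runs forward in time, without knowing the future source model or the future targets. For jointly Gaussian sources, the best universal factor is $(1+o(1))\pi^{-2}\ln^2(1/\varepsilon)$ as $\varepsilon\to0$. Zero delay alone forces this factor on suitable low-rate Gaussian examples, and so does ignorance of the future model alone. For $p$ independent parallel copies of the source, variable-length sequential codes with common randomness achieve our rates up to $O(p^{-1}\log p)$ bits per copy and time step. We also deduce two-sided rate-cost bounds for linear-quadratic control of fully observed, time-varying vector plants with independent disturbances that need not be Gaussian.

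## I. Introduction

A sensor in a networked control system (NCS) cannot wait for future samples before it describes the present one. Sequential coding [2], [3] models this restriction. The encoder may code many parallel processes jointly, but each frame must be reproduced as soon as it arrives. The relevant limit is the nonanticipative rate distortion function (NRDF) [4], which is at least Shannon's rate distortion function (RDF).

Stavrou, Skoglund and Tanaka [1] studied this limit for parallel time-varying scalar Gauss–Markov processes. Once a single multiplier is tuned, their reverse-waterfilling rule allocates the rate forward in time. They named multivariate and non-Gaussian processes as the next cases to treat. For sources of that generality, two questions arise:

- By what factor can the zero-delay rate exceed Shannon's rate?
- Can the rate still be allocated forward in time, and at what cost?

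We show that, with a relative distortion tolerance $\varepsilon$, both worst-case factors are of order $\log^2(1/\varepsilon)$.

### A. Literature review on the cost of zero delay

*Evaluating the NRDF.* For vector Gauss–Markov sources, Tanaka et al. [5] express the NRDF as a semidefinite program whose data is the model over the entire horizon. Kostina and Hassibi [6] give entropy-power lower bounds for linear systems with non-Gaussian noise, and nearly matching codes at high resolution. Ma and Ishwar [7] study the benefit of a finite delay. The strong functional representation lemma [8] turns causal test channels into codes with a logarithmic overhead. It is used for nonlinear control in [9] and under perception constraints in [10].

*Comparing the NRDF with the RDF.* The classical comparisons are additive. A test channel that adds Gaussian noise is causal, and it loses at most half a bit per real component [11], [12]. Derpich and Østergaard [13] refine such bounds for stationary Gaussian sources, and Linder and Zamir [14] treat high resolution. A fixed loss per component says little when the rate per component is small, as it is under fast sampling or for large states. The additive-noise argument, combined with Duncan's relation between information and filtering error [15], leads to a multiplicative factor $1+1/\varepsilon$. We regard that factor as folklore, and we know of no better one for general sources.

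*Decisions without preview.* Online semidefinite programs are studied in [16], [17]. Those works concern matrix problems and do not treat information rates of general sources.

### B. Contributions

All results below concern mean-squared error (MSE), with targets that may be exceeded by the factor $1+\varepsilon$.

**(1)** For every source with finite second moments, a forward causal test channel needs at most $(2+\log_2(1+1/\varepsilon))^2$ times Shannon's rate, at all horizons simultaneously (Theorem 1).

**(2)** For jointly Gaussian sources, an explicit matrix differential equation lowers the factor to $(1+o(1))\pi^{-2}\ln^2(1/\varepsilon)$ as $\varepsilon\to0$ (Theorem 2).

**(3)** The factor in (2) is asymptotically optimal, including its constant (Theorem 3). It separates the NRDF from the RDF for a known stationary scalar Gaussian source. It also separates every forward design from the NRDF on a family of switched Gauss–Markov models. Both examples depend on $\varepsilon$.

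**(4)** The bounds carry over to quantized linear-quadratic control of parallel fully observed plants with independent finite-variance disturbances (Theorem 4).

*Discussion of the contributions.* The construction in (1) keeps about $\log(1/\varepsilon)$ nested descriptions of the source and transmits a randomly chosen one. Each description is improved by a weak measurement of the next finer one. We show that whenever the target is missed, these measurements reveal information about *every* description that meets the target, including those that use the future. The total that can be revealed in this way is limited by Shannon's rate.

Two ingredients are borrowed from analysis. Geometric levels joined by the Cauchy–Schwarz inequality appear in proofs of noncommutative maximal inequalities [18]. The examples in (3) rest on Hilbert's inequality [19], and the version with random signs adapts the vector Carleson example of Nazarov, Pisier, Treil and Volberg [20].

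Section II fixes the framework. Section III treats estimation and Section IV treats control. Section V discusses limitations, and Section VI concludes. The proofs are in the appendices.

**Notation.** We write $X_{1,t}=(X_1,\dots,X_t)$ and $\operatorname{mmse}(F|V)=\mathbf E\|F-\mathbf E[F|V]\|^2$. A Markov chain is written $X\leftrightarrow Y\leftrightarrow Z$. Relative entropy is $\mathcal D(\cdot\|\cdot)$, the positive semidefinite order is $\preceq$, and the Frobenius norm is $\|\cdot\|_F$. Rates are in bits, except in Appendices B–D, which prove unit-free comparisons and use nats.

## II. Known Results on Sequential Coding

*Source model.* The source $X_1,X_2,\dots$ is a sequence of random vectors with an arbitrary joint law. At time $t$ the decoder must reproduce a given function $F_t\in\mathbb R^{d_t}$ of $X_{1,t}$, with $\mathbf E\|F_t\|^2<\infty$. The usual choice is $F_t=X_t$, while $F_t=C_tX_t$ gives a weighted error. The MSE target at time $t$ is $D_t>0$.

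The *model up to time $t$* consists of the law of $X_{1,t}$, the functions $F_1,\dots,F_t$ and the targets $D_{1,t}$. A model is *Gaussian* if the source is jointly Gaussian and every $F_t$ is affine.

**Definition 1** (Sequential code). The encoder observes $p$ independent copies of the source. It shares with the decoder a random variable $\omega$ that is independent of them. At time $t$ it maps $\omega$ and all observations so far to a binary word $S_t$. This word belongs to a prefix-free set that may depend on $(S_{1,t-1},\omega)$. From $(S_{1,t},\omega)$ the decoder forms reproductions $Y_t(1),\dots,Y_t(p)$. The total rate and the distortion at time $t$, both per copy, are
$$\frac1p\sum_{t=1}^n\mathbf E|S_t|,\qquad \frac1p\sum_{i=1}^p\mathbf E\|F_t(i)-Y_t(i)\|^2 .$$

**Definition 2** (Causal test channels and forward designs). A sequence $Z_1,Z_2,\dots$ is a *causal test channel* if $Z_{1,t}\leftrightarrow X_{1,t}\leftrightarrow X_{t+1,n}$ for all $t<n$. Equivalently, each $Z_t$ can be generated from $(X_{1,t},Z_{1,t-1})$ and fresh randomness.

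A *design* assigns a test channel, or a code, to each model. It is *forward* if its first $t$ steps depend only on the model up to time $t$, for every $t$.

Thus causality forbids the use of future samples. A forward design must also do without future dynamics, future targets and the horizon.

**Definition 3** (RDF and NRDF). Let
$$\mathcal R_n(D_{1,n})=\inf\{I(X_{1,n};V):\ \operatorname{mmse}(F_t|V)\le D_t,\ t\le n\},$$
$$\mathcal R^{\rm na}_n(D_{1,n})=\inf\{I(X_{1,n};Z_{1,n}):\ \operatorname{mmse}(F_t|Z_{1,t})\le D_t,\ t\le n\}.$$
Here $V$ is an arbitrary random variable and $Z$ is a causal test channel. For a distortion constraint $D>0$ averaged over time, as in [1], let $\bar{\mathcal R}_n(D)$ and $\bar{\mathcal R}^{\rm na}_n(D)$ be the infima of these quantities over all targets with $\frac1n\sum_tD_t\le D$.

Shannon's function $\mathcal R_n$ bounds from below the rate of any code, whatever its delay. The next lemma gives the operational meaning of $\mathcal R_n^{\rm na}$. Its content is known [3], [8]–[10]. Put
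$$\Psi_{n,p}(x)=x+\frac np\Big(\log_2\Big(1+\frac{px}{n}\Big)+5\Big).$$

**Lemma 1** (Codes and test channels).

(a) Every sequential code yields a causal test channel with no larger distortions, for which $I(X_{1,n};Z_{1,n})$ is at most the total rate.

(b) Every causal test channel with finite information yields a sequential code with the same distortions and total rate at most $\Psi_{n,p}(I(X_{1,n};Z_{1,n}))$.

Both conversions map forward designs to forward designs.

*Proof:* See Appendix A. ∎

## III. Application in Quantized State Estimation

### A. Upper bound for arbitrary sources

Our main result is the following.

**Theorem 1** (Universal upper bound). Let $\varepsilon>0$, and let the integer $m\ge0$ and the real number $q>1$ satisfy
$$(q-1)q^m>1+1/\varepsilon. \tag{1}$$
There is a forward design whose causal test channel satisfies, for every model and all $t$ and $n$,
$$\operatorname{mmse}(F_t|Z_{1,t})\le(1+\varepsilon)D_t,\qquad I(X_{1,n};Z_{1,n})\le\kappa\,\mathcal R_n(D_{1,n}), \tag{2}$$
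where $\kappa=(q-1)(m+1)^2$. In particular, $q=2$ and $m=\lfloor\log_2(1+1/\varepsilon)\rfloor+1$ give
$$\kappa\le\big(2+\log_2(1+1/\varepsilon)\big)^2 .$$

*Proof:* See Appendix B, which analyzes Algorithm 1. ∎

---

**Algorithm 1** (Layered probing)

**Initialize.** Put
$$\beta=\frac1{(q-1)q^m},\qquad \pi_k=(q-1)q^{-k-1}\quad(0\le k<m),\qquad \pi_m=q^{-m}.$$
By (1), $1/(1-\beta)<1+\varepsilon$. Choose $\eta\in(0,1)$ with
$$\Big(\frac{1+\eta}{\sqrt{1-\beta}}+\eta\Big)^2\le1+\varepsilon. \tag{3}$$
Let the *layers* $L_0,\dots,L_m$ be constants. Draw $K$ with law $(\pi_k)$, independently of everything else.

**At each time $t$:**

1. Choose a finite-valued function $G$ of $F_t$ with $\mathbf E\|F_t-G\|^2\le\eta^2D_t$. Choose $M>0$ so that all coordinates of $G$ have modulus at most $\sqrt\eta\,M/2$. Put $D'=(1+\eta)^2D_t$.

2. Let $\widehat G_k=\mathbf E[G|L_k]$ for $0\le k\le m$, and let $\widehat G_{m+1}=G$. Compute
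$$\Delta_k=\widehat G_{k+1}-\widehat G_k,\qquad v_k=\operatorname{mmse}(G|L_k),\qquad \bar v=\sum_{k=0}^m\pi_kv_k.$$

3. If $(1-\beta)\bar v\le D'$, output $Z_t=(K,L_K)$ and pass to time $t+1$, keeping the layers.

4. Otherwise perform a *round*. Draw *probes* $P_0,\dots,P_m$, conditionally independently, with $P_k$ having law $\nu_{\Delta_k}$, where
$$\nu_y(i,s)=\frac{1+s\,y_i/M}{2d_t},\qquad i\in\{1,\dots,d_t\},\quad s=\pm1.$$
Replace each $L_k$ by $(L_k,P_0,\dots,P_k)$ and return to step 2.

---

**Remark 1** (Comments on Theorem 1).

**(1)** The numbers $v_k$ depend on the model and not on the realization. The number of rounds is therefore deterministic.

**(2)** The layers form a successive refinement, since $L_k$ is a function of $L_{k+1}$. Among $p$ parallel copies, about $\pi_kp$ are described by layer $k$. Statistically identical processes are thus deliberately coded with unequal accuracy.

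**(3)** A single layer ($m=0$) gives any factor above $1+1/\varepsilon$. The improvement comes from the additional layers.

### B. Upper bound for Gaussian sources

For a Gaussian model, subtract the means and apply Gram–Schmidt orthogonalization in time order. This gives standard Gaussian vectors $\xi^{(t)}$ such that $\xi^{(t)}$ and $X_{1,t}$ are linear functions of each other, and $\xi^{(t)}$ extends $\xi^{(t-1)}$. Write $F_t=\Gamma_t\xi^{(t)}$ and $Q_t=\Gamma_t^{\mathsf T}\Gamma_t$. Matrices are padded with zeros as the dimension grows.

Fix $a\in(0,1]$ and put
$$b=\frac{1+\varepsilon-a}{\varepsilon},\qquad g(x)=\sqrt{\frac{1+bx}{1+ax}} .$$
Let $N_0=0$. At time $t$, start from $N=N_{t-1}$ and follow
$$\dot N=g(N)\,Q_t\,g(N) \tag{4}$$
for as long as $\operatorname{tr}\big(Q_t(I+N)^{-1}\big)>(1+\varepsilon)D_t$. Call the final value $N_t$, and output
$$Z_t=(N_t-N_{t-1})^{1/2}\xi^{(t)}+\zeta_t, \tag{5}$$
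where $\zeta_t$ is fresh standard Gaussian noise.

**Theorem 2** (Upper bound for Gaussian models). For every Gaussian model, the forward design (4)–(5) satisfies (2) with
$$\kappa=\Big(1+\frac1\varepsilon\Big)\left(\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{a\cos^2\theta+b\sin^2\theta}}\right)^2 . \tag{6}$$
With $a=1/\ln(1/\varepsilon)$, this equals $(1+o(1))\pi^{-2}\ln^2(1/\varepsilon)$ as $\varepsilon\to0$.

*Proof:* See Appendix C. ∎

The choice $a=1$ amounts to observing $F_t$ in white noise and gives $\kappa=1+1/\varepsilon$. At $\varepsilon=0.01$ that factor is $101$, whereas $a=1/4$ gives $\kappa<9.8$.

**Corollary 1** (Average distortion and operational rates). Let $\kappa$ be as in Theorem 1 or, for a Gaussian model, as in Theorem 2. Let $\bar{\mathcal R}^{\rm op}_{n,p}(D)$ be the infimum of the total rate of sequential codes whose time-averaged distortion is at most $D$. For all $n$, $p$ and $D>0$,
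$$\bar{\mathcal R}_n(D)\le\bar{\mathcal R}^{\rm na}_n(D)\le\bar{\mathcal R}^{\rm op}_{n,p}(D),$$
$$\bar{\mathcal R}^{\rm na}_n((1+\varepsilon)D)\le\kappa\,\bar{\mathcal R}_n(D),\qquad \bar{\mathcal R}^{\rm op}_{n,p}((1+\varepsilon)D)\le\Psi_{n,p}\big(\kappa\,\bar{\mathcal R}_n(D)\big).$$

*Proof:* The first line follows from Definition 3 and Lemma 1(a). For the second, apply (2) and Lemma 1(b) to each target sequence with mean at most $D$, and take the infimum. ∎

Since $\kappa$ does not depend on $n$, the same comparisons hold per unit time as $n\to\infty$. Optimizing the targets uses the whole model, so the forward property is claimed only for given per-time targets.

### C. Lower bounds

The designs above use neither future samples nor the future model. Either restriction by itself can cost the full factor of Theorem 2.

**Theorem 3** (Lower bounds for zero delay and for forward designs). There is a function $\lambda(\varepsilon)=(1-o(1))\pi^{-2}\ln^2(1/\varepsilon)$ with the following properties for all sufficiently small $\varepsilon$.

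(i) There are a stationary scalar Gaussian moving-average source with $F_t=X_t$, a level $D>0$ and an integer $\ell$ such that, for every multiple $n$ of $\ell$,
$$\bar{\mathcal R}^{\rm na}_n((1+\varepsilon)D)\ge\lambda(\varepsilon)\,\bar{\mathcal R}_n(D)>0 .$$

(ii) There are two orthogonal matrices $A^+,A^-$ of size at most $1/\varepsilon$, a row vector $C$, a horizon $\ell$ and targets $D_{1,\ell}$ for which the following holds. Consider the models
$$X_1\sim\mathcal N(0,I),\qquad X_{t+1}=A_tX_t,\quad A_t\in\{A^+,A^-\},\qquad F_t=CX_t.$$
If a forward design meets the targets $(1+\varepsilon)D_{1,\ell}$ on all these models, then on at least one of them
$$I(X_{1,\ell};Z_{1,\ell})\ge\lambda(\varepsilon)\,\mathcal R^{\rm na}_\ell(D_{1,\ell})>0 .$$

*Proof:* See Appendix D. ∎

By Lemma 1(a), both lower bounds apply to sequential codes for every $p$.

**Corollary 2** (Log-squared law). Let $\kappa^*(\varepsilon)$ be the least $\kappa$ such that $\mathcal R^{\rm na}_n((1+\varepsilon)D_{1,n})\le\kappa\,\mathcal R_n(D_{1,n})$ for all models and horizons. Let $\kappa^*_{\rm G}(\varepsilon)$ be its analogue for Gaussian models. As $\varepsilon\to0$,
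$$\frac{\kappa^*_{\rm G}(\varepsilon)}{\ln^2(1/\varepsilon)}\longrightarrow\frac1{\pi^2},\qquad \frac1{\pi^2}-o(1)\le\frac{\kappa^*(\varepsilon)}{\ln^2(1/\varepsilon)}\le\frac4{\ln^25}+o(1).$$
The same estimates hold for the best factor that a forward design can guarantee, whether it is measured against $\mathcal R_n$ or against $\mathcal R^{\rm na}_n$.

*Proof:* Use Theorem 1 with $q=5$, together with Theorems 2 and 3. A factor valid for all per-time targets is also valid for time-averaged distortion, and $\mathcal R_n\le\mathcal R_n^{\rm na}$. ∎

**Remark 2** (Connections to existing works).

**(1)** By Theorem 3(ii), no forward rule that meets weighted MSE targets exactly is within a dimension-free factor of the NRDF for all vector Gauss–Markov models. The matrices in the example do not commute, so it does not settle the simultaneously diagonalizable case proposed in [1, §V-A].

**(2)** Forward allocation is delicate even for scalar sources. The closed form in [1, Theorem 1] can be suboptimal when a step receives zero rate. In the notation of [1], take $n=3$, $\lambda_1=1$, $\alpha_1^2=\sigma_{w_1}^2=0.01$ and $\alpha_2^2=\sigma_{w_2}^2=1$. At $\theta=2/3$ it gives distortions $(0.5,0.015,0.75)$ and rate about $\frac12\log_2 2.707$. The feasible distortions $(0.6,0.016,0.649)$ have the same sum and rate about $\frac12\log_2 2.609$. Our proofs do not use that formula.

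## IV. Application in NCSs

**Plant.** Consider $p$ independent copies of
$$X_{t+1}=A_tX_t+B_tU_t+W_t,\qquad t=1,\dots,n.$$
The matrices are arbitrary and known. The vectors $X_1,W_1,\dots,W_n$ are independent, with zero means and finite second moments. They need not have densities.

**Encoder and controller.** The encoder observes all states and sends words $S_t$ as in Definition 1. The controls at time $t$ are functions of $(S_{1,t},\omega)$.

**Quadratic cost.** Given $\Theta_t\succeq0$ and $\Omega_t\succ0$, the cost is the average over the copies of
$$\mathbf E\Big[\sum_{t=1}^{n+1}X_t^{\mathsf T}\Theta_tX_t+\sum_{t=1}^nU_t^{\mathsf T}\Omega_tU_t\Big].$$

**Performance.** Let $\mathcal R^{\rm ctl}_{n,p}(D)$ be the infimum of the total rate for which the cost exceeds the full-information optimum by at most $nD$.

Starting from $\Pi_{n+1}=\Theta_{n+1}$, define the Riccati recursion
$$\Xi_t=\Omega_t+B_t^{\mathsf T}\Pi_{t+1}B_t,\qquad \Lambda_t=\Xi_t^{-1}B_t^{\mathsf T}\Pi_{t+1}A_t,\qquad \Pi_t=\Theta_t+A_t^{\mathsf T}\Pi_{t+1}A_t-\Lambda_t^{\mathsf T}\Xi_t\Lambda_t.$$
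Let $X^\circ_t$ be the state under zero control.

**Theorem 4** (Rate-cost bounds). Let $\bar{\mathcal R}_n$ be Shannon's RDF of the source $X^\circ$ with $F_t=\Xi_t^{1/2}\Lambda_tX_t^\circ$. Let $\kappa$ be as in Theorem 1 or, if $X_1$ and the disturbances are Gaussian, as in Theorem 2. For all $n$, $p$ and $D>0$,
$$\mathcal R^{\rm ctl}_{n,p}(D)\ge\bar{\mathcal R}_n(D),\qquad \mathcal R^{\rm ctl}_{n,p}((1+\varepsilon)D)\le\Psi_{n,p}\big(\kappa\,\bar{\mathcal R}_n(D)\big).$$

*Proof:* See Appendix E. ∎

**Remark 3** (Comments on Theorem 4). The tolerance applies only to the part of the cost caused by communication. The factor $\kappa$ does not depend on the plant, its dimension or its degree of instability. The gains $\Lambda_t$ depend on future matrices, so this controller is not a forward design.

## V. Discussion and Open Questions

### A. The constant for non-Gaussian sources

Corollary 2 determines the order of $\kappa^*$, but leaves its leading constant between $1/\pi^2$ and $4/\ln^25<1.55$. We do not know whether Gaussian sources are asymptotically the worst case.

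### B. The range in which the bounds are useful

The multiplicative bounds matter at low rate per component, where the examples of Theorem 3 also lie. At high rate, the additive bounds of [11]–[14] are better. Our operational overhead is small relative to the rate only when the $p$ copies together use many bits per step.

### C. Computation and other distortion measures

Algorithm 1 requires conditional expectations given growing histories, and we make no claim about its complexity. Its analysis uses the orthogonality of martingale increments. It would be useful to know which other distortion measures obey a similar law.

## VI. Conclusion

Under MSE with tolerance $\varepsilon$, the NRDF of any finite-variance source is within a factor $O(\log^2(1/\varepsilon))$ of Shannon's RDF as $\varepsilon\to0$. A design that runs forward in time achieves this factor. The order cannot be improved, and for Gaussian sources the sharp leading constant is $1/\pi^2$.

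## Appendix A: Proof of Lemma 1

(a) Let $i$ be a uniformly chosen copy. Regard $X(i)$ as the source and put $Z_t=(i,\omega,S_t)$. This test channel is causal because the copies are independent and the code is sequential. Its minimum errors do not exceed the distortions of the code. Independence of the copies and Kraft's inequality give
$$I(X_{1,n}(i);Z_{1,n})=\frac1p\sum_{j=1}^pI(X_{1,n}(j);S_{1,n}|\omega)\le\frac1pH(S_{1,n}|\omega)\le\frac1p\sum_t\mathbf E|S_t| .$$

(b) The conditional strong functional representation lemma [8] states the following. If $\iota=I(X;Y|U)<\infty$, then $Y$ can be realized as a function of $(X,U,\omega)$, with $\omega$ independent of $(X,U)$ and
$$H(Y|U,\omega)\le\iota+\log_2(1+\iota)+4 .$$
At time $t$, apply it with fresh randomness to $p$ independent copies of $(X_{1,t},Z_t,Z_{1,t-1})$. Then $\iota=pI_t$, where $I_t=I(X_{1,t};Z_t|Z_{1,t-1})$. A conditional prefix code conveys the $p$ copies of $Z_t$ with at most one further bit. The decoder outputs $\mathbf E[F_t|Z_{1,t}]$ for each copy.

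Causality gives $\sum_tI_t=I(X_{1,n};Z_{1,n})$, and concavity of the logarithm gives the rate bound.

In both parts, step $t$ uses only the model and the given design up to time $t$. ∎

## Appendix B: Proof of Theorem 1

Fix $n$ and write $X=X_{1,n}$. Let $V$ be any random variable jointly distributed with $X$. Take the randomness of the algorithm independent of $(X,V)$. We follow two quantities, both initially zero:
$$\mathcal C=\sum_{k=0}^m\pi_kI(X;L_k),\qquad \Phi=\sum_{k=0}^mI(V;L_k).$$
By data processing,
$$\Phi\le(m+1)I(X;V). \tag{7}$$
The layers are always finite-valued and nested. Consider one round at a time $t\le n$, and put $c=1/(2d_tM^2)$ and $\delta_k=\mathbf E\|\Delta_k\|^2$.

*Step 1: the information in one probe.* We have $\mathcal D(\nu_y\|\nu_0)=d_t^{-1}\sum_i\psi(y_i/M)$, where
$$\psi(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .$$
For $|x|\le1$, this lies between $x^2/2$ and $(1+x^2)x^2/2$. Hence, if all $|y_i|\le\sqrt\eta\,M$,
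$$c\|y\|^2\le\mathcal D(\nu_y\|\nu_0)\le(1+\eta)c\|y\|^2. \tag{8}$$
This applies to $\Delta_k$ and to its conditional expectations.

The map $y\mapsto\nu_y$ is affine, and $\mathbf E[\Delta_k|L_k]=0$. So $P_k$ has law $\nu_0$ given $L_k$, and law $\nu_{\mathbf E[\Delta_k|V,L_k]}$ given $(V,L_k)$. Therefore
$$I(V;P_k|L_k)=\mathbf E\,\mathcal D\big(\nu_{\mathbf E[\Delta_k|V,L_k]}\,\big\|\,\nu_0\big). \tag{9}$$
The same identity holds with $X$ in place of $V$.

*Step 2: the increase of $\mathcal C$.* The vectors $\Delta_0,\dots,\Delta_{k-1}$ are functions of $L_k$. Given $L_k$, the probes $P_0,\dots,P_{k-1}$ are therefore independent of $(X,P_k)$. So $I(X;L_k)$ increases by exactly $I(X;P_k|L_k)$. By (8), (9) and Jensen's inequality, this is at most $(1+\eta)c\,\delta_k$.

The $\Delta_k$ are orthogonal martingale increments, so $v_k=\sum_{j\ge k}\delta_j$. For $j<m$ we have $\sum_{k>j}\pi_k=q^{-j-1}$. It follows that
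$$\bar v=v_0-\sum_{j<m}q^{-j-1}\delta_j,\qquad \delta_m\le\bar v\le v_0.$$
Consequently,
$$\sum_{k=0}^m\pi_k\delta_k=(q-1)(v_0-\bar v+\beta\delta_m)\le(q-1)\big(v_0-(1-\beta)\bar v\big).$$
A round occurs only if $(1-\beta)\bar v>D'$. Thus
$$\mathcal C_{\rm new}-\mathcal C_{\rm old}\le(1+\eta)(q-1)\,c\,(v_0-D'). \tag{10}$$

*Step 3: the increase of $\Phi$.* We have
$$\begin{aligned}
\Phi_{\rm new}-\Phi_{\rm old}
&\overset{(a)}{\ge}c\sum_{k=0}^m\mathbf E\big\|\mathbf E[\Delta_k|V,L_k]\big\|^2\\
&\overset{(b)}{\ge}c\sum_{k=0}^m\mathbf E\big\|\mathbf E[\Delta_k|V,L_0]\big\|^2\\
&\overset{(c)}{\ge}\frac c{m+1}\,\mathbf E\big\|\mathbf E[G|V,L_0]-\widehat G_0\big\|^2\\
&\overset{(d)}{\ge}\frac c{m+1}\big(v_0-\operatorname{mmse}(G|V)\big).
\end{aligned} \tag{11}$$
Here (a) uses the chain rule, (8) and (9). Step (b) is Jensen's inequality, since $L_0$ is a function of $L_k$. Step (c) is the Cauchy–Schwarz inequality together with $\sum_k\Delta_k=G-\widehat G_0$. For (d), the preceding expectation equals $v_0-\operatorname{mmse}(G|V,L_0)$ by orthogonality, and dropping $L_0$ cannot reduce the minimum error.

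*Step 4: termination.* Apply (11) with $V=G$. Since $v_0\ge\bar v>D'$, every round at time $t$ increases $\sum_kI(G;L_k)$ by at least $cD'/(m+1)$. This sum cannot exceed $(m+1)H(G)<\infty$. So each time step has finitely many rounds.

*Step 5: distortion and causality.* When time $t$ ends, $\operatorname{mmse}(G|Z_t)=\bar v\le D'/(1-\beta)$. The triangle inequality in $L^2$ and (3) give
$$\operatorname{mmse}(F_t|Z_{1,t})\le(1+\varepsilon)D_t.$$
The variables $Z_{1,t}$ are generated from $X_{1,t}$ and independent randomness, using only the model up to time $t$. The design is therefore causal and forward.

*Step 6: rate.* Now let $V$ satisfy $\operatorname{mmse}(F_t|V)\le D_t$ for all $t\le n$. The triangle inequality gives $\operatorname{mmse}(G|V)\le D'$ at each time. By (10) and (11), in every round $\mathcal C$ increases by at most $(1+\eta)(q-1)(m+1)$ times the increase of $\Phi$.

All earlier outputs are functions of $Z_n$, and $K$ is independent of the source and the layers. Summing over the rounds and using (7), we obtain
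$$I(X_{1,n};Z_{1,n})=\mathcal C\le(1+\eta)(q-1)(m+1)^2\,I(X;V).$$
The algorithm depends on neither $V$ nor $n$, so we may take the infimum over $V$ for every $n$.

Finally, (1) is strict. Running the algorithm with a slightly smaller $q$ and a sufficiently small $\eta$ absorbs the factor $1+\eta$. ∎

## Appendix C: Proof of Theorem 2

Fix $n$, put $\xi=\xi^{(n)}$, and pad all matrices to its dimension. At time $t$, both $N$ and $Q_t$ are supported on the coordinates of $\xi^{(t)}$. The same is then true of $g(N)Q_tg(N)$, so padding does not alter (4). Write $J_\gamma=I+\gamma N$. Then $g=g(N)=J_b^{1/2}J_a^{-1/2}$, and all these matrices commute.

*Step 1: the design is well defined.* The right side of (4) is smooth, bounded and positive semidefinite for $N\succeq0$. The solution therefore exists and is nondecreasing, and it grows at most linearly. Since $a\le1\le b$, we have $g\succeq I$. While the flow runs,
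$$\frac d{ds}\ln\det J_1=\operatorname{tr}(Q_t\,gJ_1^{-1}g)\ge\operatorname{tr}(Q_tJ_1^{-1})>D_t. \tag{12}$$
But $\ln\det J_1$ can grow at most logarithmically in $s$, so the flow stops.

By (5), the posterior covariance of $\xi$ given $Z_{1,t}$ is $(I+N_t)^{-1}$. This proves the distortion bound and shows that
$$I(X_{1,n};Z_{1,n})=\tfrac12\ln\det(I+N_n).$$

*Step 2: the potential.* Let $V$ meet the targets, with $I(\xi;V)<\infty$. Let $\Sigma$ be the covariance of $\xi-\mathbf E[\xi|V]$. The maximum-entropy property of the Gaussian law gives $I(\xi;V)\ge-\frac12\ln\det\Sigma$. In particular $0\prec\Sigma\preceq I$. With $S=\Sigma^{-1}-I\succeq0$,
$$\ln\det(I+S)\le2I(\xi;V),\qquad \operatorname{tr}\big(Q_t(I+S)^{-1}\big)\le D_t. \tag{13}$$
For $\gamma\in[a,b]$, define
$$\varphi_\gamma=\ln\det J_\gamma+\ln\det(I+S)-\ln\det(J_\gamma+S).$$
This vanishes at $N=0$ and never exceeds $\ln\det(I+S)$.

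Let $\langle\cdot\rangle$ denote the average over $\gamma=a\cos^2\theta+b\sin^2\theta$, with $\theta$ uniform on $[0,\pi/2]$. Put
$$\mu=\langle\gamma^{-1/2}\rangle,\qquad \Phi=\langle\gamma^{-1/2}\varphi_\gamma\rangle\le\mu\ln\det(I+S). \tag{14}$$
For $x,y>0$, the average of $(x\cos^2\theta+y\sin^2\theta)^{-1}$ is $(xy)^{-1/2}$. Applying this to each eigenvalue of $N$ gives $\langle J_\gamma^{-1}\rangle=(J_aJ_b)^{-1/2}$. Hence
$$\langle J_\gamma^{-1}\rangle\,g=J_a^{-1}. \tag{15}$$

*Step 3: growth of the potential.* The matrix inversion lemma gives
$$J_\gamma^{-1}-(J_\gamma+S)^{-1}=J_\gamma^{-1}T_\gamma J_\gamma^{-1},\qquad T_\gamma=S^{1/2}\big(I+S^{1/2}J_\gamma^{-1}S^{1/2}\big)^{-1}S^{1/2}.$$
Since $J_\gamma^{-1}\preceq J_a^{-1}$, we have $T_\gamma\succeq T_a$. Along (4), therefore,
$$\dot\varphi_\gamma=\gamma\operatorname{tr}\big(J_\gamma^{-1}T_\gamma J_\gamma^{-1}\,gQ_tg\big)\ge\gamma\,\big\|T_a^{1/2}J_\gamma^{-1}gQ_t^{1/2}\big\|_F^2 .$$
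It follows that
$$\begin{aligned}
\mu\,\dot\Phi
&\overset{(a)}{\ge}\big\|T_a^{1/2}\langle J_\gamma^{-1}\rangle\,gQ_t^{1/2}\big\|_F^2\\
&\overset{(b)}{=}\operatorname{tr}\big(Q_t[J_a^{-1}-(J_a+S)^{-1}]\big)\\
&\overset{(c)}{\ge}\operatorname{tr}\Big(Q_t\Big[J_a^{-1}-\frac1{1+\varepsilon}J_1^{-1}\Big]\Big)\\
&\overset{(d)}{=}\frac\varepsilon{1+\varepsilon}\,\frac d{ds}\ln\det J_1 .
\end{aligned}$$
Here (a) is the Cauchy–Schwarz inequality, and (b) uses (15). For (c), equation (13) and the running condition give
$$\operatorname{tr}\big(Q_t(J_a+S)^{-1}\big)\le D_t\le\frac{\operatorname{tr}(Q_tJ_1^{-1})}{1+\varepsilon}.$$
Step (d) uses (12) and the identity $(1+\varepsilon)J_1-J_a=\varepsilon J_b$.

*Step 4: conclusion.* Integrate over the flows at times $1,\dots,n$. By (13) and (14),
$$\tfrac12\ln\det(I+N_n)\le(1+1/\varepsilon)\,\mu^2\,I(\xi;V).$$
Taking the infimum over $V$ proves (6).

For the asymptotics, use the standard expansion of the complete elliptic integral,
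$$\int_0^{\pi/2}(x^2\cos^2\theta+\sin^2\theta)^{-1/2}d\theta=\ln(4/x)+o(1)\qquad(x\to0).$$
With $x^2=a/b$, it gives
$$\kappa=\frac{1+\varepsilon}{1+\varepsilon-a}\cdot\frac{\big(\ln(16b/a)+o(1)\big)^2}{\pi^2}.$$
For $a=1/\ln(1/\varepsilon)$, the first factor tends to $1$ and $\ln(16b/a)\sim\ln(1/\varepsilon)$. ∎

## Appendix D: Proof of Theorem 3

*Parameters.* Put
$$h=\lceil\ln(1/\varepsilon)\rceil,\qquad \delta=1/h,\qquad k=\lfloor1/(\varepsilon h^2)\rfloor,\qquad \ell=hk.$$
Let $c_i=1/(i+1)$ for $0\le i<k$, and let $c_i=0$ for all other integers $i$. Set $H_k=\sum_ic_i$ and $\sigma^2=\sum_ic_i^2<2$. Define
$$\lambda(\varepsilon)=\frac{(1-\delta)\big((1-\delta)H_k^2-2\big)}{\pi^2},\qquad \rho=\frac{\delta}{2(1-\delta)}.$$
Since $H_k\sim\ln(1/\varepsilon)$, the function $\lambda$ has the stated asymptotics. Both examples have
$$F_t=\sum_jc_{t-j}w_j, \tag{16}$$
where the $w_j$, $j\ge2-k$, are independent standard Gaussian variables.

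*Step 1: a cheap description.* Split $\{1,\dots,n\}$ into blocks of length $\ell$. For each block, let $u$ be the sum of its $w_j$ divided by $\sqrt\ell$. Reveal $\sqrt\delta\,u+\sqrt{1-\delta}\,\zeta$, where $\zeta$ is fresh standard Gaussian noise. This costs $-\frac12\ln(1-\delta)\le\rho$ nats per block.

Suppose that $t-k+1,\dots,t$ lie in one block. The revealed variable then reduces the variance of $F_t$ by $\delta H_k^2/\ell$. For such $t$ put $D_t=\sigma^2-\delta H_k^2/\ell$, which is positive because $H_k^2\le k\sigma^2$. For all other $t$ put $D_t=\sigma^2$. The description meets these targets.

Each block contains $\ell-k+1\ge(1-\delta)\ell$ times of the first kind. Also $\varepsilon\ell\sigma^2\le2\delta$. Summing over one block,
$$\sum_t\big(\sigma^2-(1+\varepsilon)D_t\big)\ge\delta\big((1-\delta)H_k^2-2\big)=2\pi^2\lambda(\varepsilon)\rho. \tag{17}$$

*Step 2: two general estimates.* Let $\xi$ be a standard Gaussian vector and let $F_t=f_t^{\mathsf T}\xi$, with $\|f_t\|^2=\sigma^2$. For any test channel, let $G_t$ be the covariance of $\mathbf E[\xi|Z_{1,t}]$, with $G_0=0$. These are the covariances of a martingale, so they are nondecreasing. The Gaussian maximum-entropy bound and summation by parts give
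$$I(\xi;Z_{1,n})\ge-\tfrac12\ln\det(I-G_n)\ge\tfrac12\operatorname{tr}G_n, \tag{18}$$
$$\sum_{t=1}^n\big(\sigma^2-\operatorname{mmse}(F_t|Z_{1,t})\big)=\sum_{\tau=1}^n\operatorname{tr}\Big((G_\tau-G_{\tau-1})\sum_{t=\tau}^nf_tf_t^{\mathsf T}\Big). \tag{19}$$

Hilbert's inequality [19] states that the matrix $\big(1/(i+j+1)\big)_{i,j\ge0}$ has operator norm $\pi$. Comparing entries, every vector $x$ supported on indices $j\le\tau$ satisfies
$$\sum_{t\ge\tau}\Big(\sum_{j\le\tau}c_{t-j}|x_j|\Big)^2\le\pi^2\|x\|^2. \tag{20}$$

*Step 3: proof of (i).* Take $X_t=F_t$ as in (16), and let $D$ be the mean of the targets over a block. Step 1 gives $\bar{\mathcal R}_n(D)\le(n/\ell)\rho$. Moreover $\bar{\mathcal R}_n(D)\ge\frac12\ln(\sigma^2/D)>0$, because some $X_t$ must be reproduced with error at most $D$.

Let $Z$ be a causal test channel with time-averaged distortion at most $(1+\varepsilon)D$. Realize it using randomness independent of $\xi=(w_j)_{2-k\le j\le n}$. Then $I(X_{1,n};Z_{1,n})=I(\xi;Z_{1,n})$, and the $w_j$ with $j>\tau$ are independent of $Z_{1,\tau}$.

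Thus $G_\tau-G_{\tau-1}$ is supported on indices $j\le\tau$. By (20), the right side of (19) is at most $\pi^2\operatorname{tr}G_n$. By (17), the left side is at least $2\pi^2\lambda(\varepsilon)(n/\ell)\rho$. Now (18) yields
$$I(X_{1,n};Z_{1,n})\ge\lambda(\varepsilon)(n/\ell)\rho\ge\lambda(\varepsilon)\,\bar{\mathcal R}_n(D).$$

*Step 4: proof of (ii).* Take $n=\ell$ and state dimension $r=k+\ell-1\le1/\varepsilon$. Define
$$A^\pm(x_1,\dots,x_r)=(\pm x_r,x_1,\dots,x_{r-1}),\qquad C=(c_0,\dots,c_{r-1}).$$
Label the coordinates of the initial state as
$$X_1=(\xi_1,\xi_0,\dots,\xi_{2-k},\ \xi_\ell,\xi_{\ell-1},\dots,\xi_2).$$
Write $A_t=A^{s_{t+1}}$ with $s_{t+1}=\pm1$, and put $s_j=1$ for $j\le1$. Then $F_t=CX_t$ has the form (16) with $w_j=s_j\xi_j$. In terms of $\xi$, it has coefficients $f_t(j)=s_jc_{t-j}$. Use the targets of Step 1, which do not depend on the signs.

If all signs are known, the description of Step 1 can be formed from $X_1$ and sent at time 1. Hence $\mathcal R^{\rm na}_\ell(D_{1,\ell})\le\rho$ for every sign sequence. This NRDF is positive because $D_\ell<\sigma^2$.

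Now fix a forward design, and draw $s_2,\dots,s_\ell$ independently and uniformly. The matrix $G_\tau-G_{\tau-1}$ depends only on $s_2,\dots,s_\tau$. Given these signs, the conditional mean of $\sum_{t\ge\tau}f_tf_t^{\mathsf T}$ is block diagonal:

- On the indices $j\le\tau$, it is at most $\pi^2I$, by (20).
- On the indices $j>\tau$, it is diagonal, with entries at most $\sigma^2<\pi^2$.

The average of the right side of (19) over the signs is therefore at most $\pi^2$ times the average of $\operatorname{tr}G_\ell$. By (17) and (18), the average of $I(X_{1,\ell};Z_{1,\ell})=I(\xi;Z_{1,\ell})$ is at least $\lambda(\varepsilon)\rho$. Some sign sequence attains at least this value. ∎

## Appendix E: Proof of Theorem 4

We use the standard reduction from control to estimation; see [3], [6]. A finite cost makes the controls square integrable. Each $W_t$ has zero mean and is independent of the current states and controls. Completing squares with the Riccati recursion shows that the excess over the full-information cost is the average over the copies of
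$$\sum_{t=1}^n\mathbf E\big\|\Xi_t^{1/2}(U_t+\Lambda_tX_t)\big\|^2 .$$

The difference $X_t-X_t^\circ$ is a linear function of $U_{1,t-1}$. Both ends can compute it from $(S_{1,t-1},\omega)$. Observing $X_t$ is therefore equivalent to observing $X^\circ_t$. Set
$$Y_t=-\Xi_t^{1/2}\big(U_t+\Lambda_t(X_t-X_t^\circ)\big).$$
Since $\Xi_t\succ0$, choosing $U_t$ is equivalent to choosing $Y_t$, and
$$\Xi_t^{1/2}(U_t+\Lambda_tX_t)=F_t-Y_t.$$

Encoder–controller pairs thus correspond to sequential codes for $X^\circ$. The rates agree, and the excess cost equals the total distortion. Hence $\mathcal R^{\rm ctl}_{n,p}(D)=\bar{\mathcal R}^{\rm op}_{n,p}(D)$, and Corollary 1 completes the proof. ∎
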